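# Depth vs. Order of Dependence in Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the likelihood that a sum-product network of limited depth can reach on an arbitrary data distribution. Suppose a decomposable network with positive weights, $s$ units and product depth $\Delta$ improves on a fully factorized model by $g$ nats. We prove that at least $(1-\epsilon)g$ nats are then visible in the interactions among $k$ variables of the data, where $k=(\log s)^{O(\Delta)}$ for fixed $g$ and $\epsilon$. In particular, if any $k$ variables are independent, no such network does noticeably better than the product of the marginals. This is an analogue, for sum-product networks, of Braverman's theorem on Boolean circuits. It covers discrete and continuous variables and needs only a bound on low-order dependencies, not their absence. The exponent $O(\Delta)$ is optimal up to a constant factor.

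## 1 Introduction and prior work

Delalleau and Bengio [5] exhibited two families of polynomials that have small deep sum-product networks and no small shallow ones. They left open whether such separations hold for general classes of targets, for approximation, and for discrete inputs. They also suggested a general reason for depth to matter. Braverman [2], following Bazzi [1], had proved that bounded-depth Boolean circuits cannot distinguish independent bits from bits with only polylogarithmic independence (see [9, 21] for sharper bounds). Delalleau and Bengio read this as evidence that shallow architectures have trouble with dependencies involving many variables at once.

Later work has mostly concerned particular targets. Martens and Medabalimi [17] derived a depth hierarchy for exact computation from the multilinear circuit bounds of Raz and Yehudayoff [20]. They also treated approximation at the lowest depths, and for the distribution of spanning trees. Cohen *et al.* [4] proved separations for almost all weights of a fixed architecture, Yin and Zhao [22] for shallow trees, and Leland and Choi [14] for approximation by deterministic networks. Closer to our question, Chen and Moitra [3] showed that a mixture of $s$ subcubes, which is a special network with one product layer, is determined by its moments of order $O(\log s)$.

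This paper turns the suggestion of [5] into a theorem about all data distributions. Let $\mu$ be the data distribution and $\pi$ any product distribution. Let $I_k(\mu)$ be the Rényi divergence of order two of $\mu$ from $\pi$, truncated to interactions among at most $k$ variables. Our main result (Theorem 3) is

$$\text{a network gains } g \text{ nats over } \pi\quad\Longrightarrow\quad I_k(\mu)\ge(1-\epsilon)g,$$

where $k=(\Delta+\log s+g+|\log g|+1/\epsilon)^{O(\Delta)}$. A calculation of low-order moments therefore gives a lower bound at every depth, even against very poor approximations. To our knowledge, no bound of this kind was known. The networks are those of Poon and Domingos [19], with positive weights and decomposable products. We show that both conditions are necessary.

The result does not follow by simulating the network with a Boolean circuit. A single product unit computes $\exp(\sum_i x_i/\sqrt n)$, and thresholding this gives the majority function. Moreover, Braverman's theorem assumes $I_k(\mu)=0$.

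The quantity $e^{I_k/2}$ is known in average-case complexity as the low coordinate degree advantage [10, 12, 13], where it is used to predict hardness. That prediction fails for general algorithms [16]. It has been proved for some restricted tests [13], and under assumptions of symmetry and added noise [11]. Theorem 3 proves a version of it for density modeling by bounded-depth networks, with neither assumption.

Section 2 gives definitions. Section 3 shows that rare large values of a polynomial remain rare under $\mu$. Section 4 approximates networks by polynomials, and Section 5 deduces the likelihood bound.

## 2 Sum-product networks and low-order information

Fix a product probability measure $\pi=\pi_1\otimes\cdots\otimes\pi_n$ on a product $\Omega$ of measurable spaces. Expectations and $L^q$ norms refer to $\pi$ unless indicated otherwise, and $\|\cdot\|_\infty$ is the supremum over all points. Logarithms are natural. The letter $C$ denotes an absolute constant that may change between statements.

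**Definition 1.** *A network is a directed acyclic graph with one output and three kinds of units. A leaf computes a non-negative function of one variable, with finite positive mean. A sum unit computes a positively weighted sum of its inputs. A product unit multiplies inputs with pairwise disjoint scopes, where the scope of a unit is the set of variables below it.*

Throughout, the network has at most $s$ units, and at most $\Delta\ge1$ product units on any path. Its output $f$ satisfies $\mathbb Ef=1$ and represents the distribution $\nu=f\pi$. A complete and decomposable network in the sense of [19] takes this form when each leaf is divided by the density of its $\pi_i$, assumed positive.

Dividing every unit by its mean, we assume that each unit $v$ computes a function $f_v$ of mean one. All sums are then convex combinations. We treat one-input products as sums and discard unused variables, so $n\le s$.

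**Definition 2.** *A polynomial of degree at most $k$ is a finite sum of bounded measurable functions, each depending on at most $k$ variables.*

Let $\mathbb E_i$ integrate out $x_i$. The orthogonal (Hoeffding) components of a function $F$ are $F^{=S}=\prod_{i\in S}(I-\mathbb E_i)\prod_{i\notin S}\mathbb E_i\,F$. We write $F^{=j}=\sum_{|S|=j}F^{=S}$.

**Definition 3.** *The gain of the network on a distribution $\mu$ is $\mathbb E_\mu\log f$. The order-$k$ information of $\mu$ is*

$$I_k(\mu)=\log\sum_{|S|\le k}\big\|(L_S)^{=S}\big\|_2^2,$$

*where $L_S$ is the density, relative to $\pi$, of the marginal of $\mu$ on $S$. It is infinite if one of these marginals has no square-integrable density.*

The gain equals $\mathrm{KL}(\mu\|\pi)-\mathrm{KL}(\mu\|\nu)$ when these are finite. For uniform $\pi$ on $\{\pm1\}^n$, we have $I_k(\mu)=\log\sum_{|S|\le k}(\mathbb E_\mu\prod_{i\in S}x_i)^2$.

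Discarding variables cannot increase $I_k$. For polynomials $\Psi$ of degree at most $k$, and for $m$ independent copies of $\mu$,

$$\mathbb E_\mu\Psi\le e^{I_k(\mu)/2}\|\Psi\|_2,\qquad I_k(\mu^{\otimes m})\le m\,I_k(\mu).\tag{1}$$

The first inequality is Cauchy–Schwarz applied to $\mathbb E_\mu\Psi=\sum_S\mathbb E[(L_S)^{=S}\Psi^{=S}]$. The second holds because components multiply across independent copies.

## 3 Rare values of polynomials

### 3.1 Definition

Define the *capacity* of an event $A$ by

$$\operatorname{cap}_k(A)=\inf\{\|\Psi\|_2:\ \deg\Psi\le k,\ \Psi\ge\mathbf 1_A\text{ everywhere}\}.$$

It is monotone and subadditive in $A$, and non-increasing in $k$. By (1), whenever $I_k(\mu)$ is finite,

$$\mu(A)\le e^{I_k(\mu)/2}\operatorname{cap}_k(A).\tag{2}$$

The noise operator is $T_z=\prod_i(zI+(1-z)\mathbb E_i)$, so $T_zF=\sum_jz^jF^{=j}$. For $\rho\in[0,1]$, a *$\rho$-copy* of $x$ keeps each coordinate independently with probability $\rho$ and otherwise redraws it from $\pi_i$. Then $T_\rho F(x)$ is the mean of $F$ over a $\rho$-copy of $x$.

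### 3.2 Theoretical results

The goal of this section is Proposition 1, a form of Markov's inequality for capacity. The proof has three steps:

1. If a polynomial is large at $x$, a slightly noisy copy of $x$ probably lies in a fixed set of small measure (Lemmas 1 and 2).
2. Powers of the probability of avoiding that set are close to polynomials (Lemmas 3 and 4).
3. Such a power serves as a cutoff that suppresses the large values. Suppressing a bad event by multiplying by an approximate cutoff is an idea from Braverman's proof [2].

**Lemma 1.** *Let $D\ge1$ be an integer and $\Gamma=\{j/(4D^2):0\le j<4D^2\}$. There are reals $c_\gamma$ with $\sum_{\gamma\in\Gamma}|c_\gamma|\le2$ such that $\Phi=\sum_\gamma c_\gamma T_\gamma\Phi$ for every polynomial $\Phi$ of degree at most $D$.*

*Proof.* Let $q$ be a univariate polynomial of degree at most $D$, with maximum modulus $\|q\|$ on $[0,1]$. The Markov brothers' inequality gives $|q'|\le2D^2\|q\|$ there, so $\|q\|\le\max_\Gamma|q|+\|q\|/2$. Thus $|q(1)|\le2\max_\Gamma|q|$. By Hahn–Banach, there are coefficients with $\sum|c_\gamma|\le2$ and $q(1)=\sum c_\gamma q(\gamma)$ for all such $q$. Take $q(\gamma)=T_\gamma\Phi(x)$. $\square$

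**Lemma 2.** *Let $0\le h\le M$ and $0\le\gamma<\sigma<1$. Fix $x$ with $A=T_\gamma h(x)>0$, and let $y$ be a $\sigma$-copy of $x$. Then*

$$\Pr\big[T_{\gamma/\sigma}h(y)\le A/2\big]\le7\,\frac{1-\sigma}{1-\gamma}\,\log\frac MA.$$

*Proof.* Put $\alpha=(1-\sigma)/(1-\gamma)$ and let $z$ be a $(\gamma/\sigma)$-copy of $y$. The law of $z_i$ is $\kappa_i=\gamma\delta_{x_i}+(1-\gamma)\pi_i$. The law of $(y_i,z_i)$ dominates

$$\delta_{x_i}\otimes\big(\gamma\delta_{x_i}+(\sigma-\gamma)\pi_i\big)\ \ge\ (1-\alpha)\,\delta_{x_i}\otimes\kappa_i.$$

It therefore equals $(1-\alpha)\delta_{x_i}\otimes\kappa_i+\alpha\lambda_i$, for a probability measure $\lambda_i$ whose second marginal is $\kappa_i$.

We can thus generate $(y,z)$ as follows. Draw independent pairs $\omega_i=(y_i^*,z_i)\sim\lambda_i$. Independently, put each index in a set $J$ with probability $\alpha$. Let $y_i=y_i^*$ on $J$, and $y_i=x_i$ elsewhere.

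On this probability space, $Z=h(z)/A$ has mean one and $\mathbb E[Z\mid y]=T_{\gamma/\sigma}h(y)/A$. Let $\phi(u)=u\log u-u+1$. Then

$$\mathbb E\phi(\mathbb E[Z\mid y])\le\mathbb E\phi(\mathbb E[Z\mid J,\omega_J])\le\alpha\,\mathbb E\phi(Z)\le\alpha\log(M/A).$$

The first inequality is Jensen's. The second is Shearer's inequality for entropy relative to a product measure. Indeed, the chain rule writes $\mathbb E\phi(Z)$ as a sum of $n$ conditional relative entropies, and by convexity the relative entropy of the marginal on $J$ is at most the sum of the terms indexed by $J$. To conclude, note that $\phi\ge0$ everywhere and $\phi\ge1/7$ on $[0,1/2]$. $\square$

**Lemma 3.** *Let $|u|\le1$, $0<\sigma<1$, and let $r\ge1$ be an integer. Put $a=(1-\sigma)/r$ and $\chi=(T_\sigma u)^r$. Then $\sum_j(1+a)^j\|\chi^{=j}\|_2^2\le1$.*

*Proof.* Given $x$ and $x'$, let $x^A$ agree with $x'$ on $A$ and with $x$ elsewhere. Define

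$$\partial_SF(x,x')=\sum_{A\subseteq S}(-1)^{|S\setminus A|}F(x^A),\qquad N_\theta(F)^2=\sup_x\sum_S\theta^{|S|}\,\mathbb E_{x'}(\partial_SF)^2.$$

First, $N_\theta(T_\sigma u)\le1$ for $\theta=(1-\sigma)/\sigma$. To see this, fix $x$ and let $\kappa_i=\sigma\delta_{x_i}+(1-\sigma)\pi_i$. Every univariate $w$ satisfies $\operatorname{Var}_{\kappa_i}w\ge\sigma(1-\sigma)\mathbb E(w-w(x_i))^2$. Hence

$$w\mapsto\Big(\int w\,d\kappa_i,\ \sqrt\theta\,\sigma\,(w-w(x_i))\Big)$$

is a contraction from $L^2(\kappa_i)$ to $\mathbb R\oplus L^2(\pi_i)$. The tensor product of these contractions maps $u$ to $(\theta^{|S|/2}\partial_ST_\sigma u(x,\cdot))_S$, which proves the claim.

Second, $N_\theta(FG)\le N_{\theta_1}(F)N_{\theta_2}(G)$ whenever $1/\theta=1/\theta_1+1/\theta_2$. The product rule reads

$$\partial_S(FG)(x,x')=\sum_{A\subseteq S}\partial_AF(x,x')\,\partial_{S\setminus A}G(x^A,x').$$

By Cauchy–Schwarz,

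$$\theta^{|S|}\big(\partial_S(FG)\big)^2\le\sum_{A\subseteq S}\theta_1^{|A|}\big(\partial_AF(x,x')\big)^2\;\theta_2^{|S\setminus A|}\big(\partial_{S\setminus A}G(x^A,x')\big)^2.$$

Fix $A$ and $x'_A$, sum over $S\supseteq A$, and average over the rest of $x'$. The factors involving $G$ contribute at most $N_{\theta_2}(G)^2$. Averaging over $x'_A$ and summing over $A$ gives the inequality.

Together, these give $N_{\theta/r}(\chi)\le1$ for $\theta=(1-\sigma)/\sigma$. Finally, $\mathbb E_{x,x'}(\partial_S\chi)^2=2^{|S|}\sum_{B\supseteq S}\|\chi^{=B}\|_2^2$. So $\sum_j(1+2\theta/r)^j\|\chi^{=j}\|_2^2\le1$, and $2\theta/r\ge a$. $\square$

Bounding capacities requires approximation in $L^4$. The complex-analytic part of the next proof is a dual form of an argument of Mendel and Naor [18]; see also [6].

**Lemma 4.** *In the setting of Lemma 3, let $\tau\ge1$. There are $d\le(2\tau/a)^C$ and a polynomial $Q$ of degree at most $d$ with $\|\chi-Q\|_4\le e^{-\tau}$ and $\|Q\|_\infty\le(12n)^d$.*

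*Proof.* Let $m=\lceil\tau\rceil+1$, $p=a/(32m)$ and $\rho=1-p$. By Lemma 3,

$$\|(I-T_\rho)^m\chi\|_2\le\max_j\,(pj)^me^{-aj/4}\le16^{-m}.$$

The same function is bounded by $2^m$, so its $L^4$ norm is at most $8^{-m/2}\le e^{-m}$. Expanding the power gives $\chi-(I-T_\rho)^m\chi=T_\rho F$ with $\|F\|_\infty\le2^m$. It remains to approximate $T_\rho F$.

We claim that $T_z$ is a contraction on complex $L^4$ whenever $z$ is in the convex hull of $1$ and the disk $|z|\le1/3$. By Fubini it suffices to treat one variable, and then by convexity to treat $|z|\le1/3$. Functions of mean zero are simply multiplied by $z$. After scaling, we may therefore consider $1+h$ with $\mathbb Eh=0$. Put $b=2\operatorname{Re}h+|h|^2$, so that $|h|^4\le2b^2+8|h|^2$. Then

$$\begin{aligned}\mathbb E|1+zh|^4&\le1+10|z|^2\,\mathbb E|h|^2+2|z|^4\,\mathbb E|h|^4\\&\le1+2\,\mathbb E|h|^2+\mathbb Eb^2=\mathbb E|1+h|^4.\end{aligned}$$

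The map $\omega(w)=1-(1-w)^{1/8}$ sends the unit disk into this convex hull. Indeed, $\omega(w)$ lies on a segment from $1$ to a point $1-2^{1/8}e^{i\vartheta}$ with $|\vartheta|<0.2$, and that point has modulus below $1/3$.

Write $T_{\omega(w)}F=\sum_lF_lw^l$. Cauchy's estimate gives $\|F_l\|_4\le2^m$. Each $F_l$ is real, and has degree at most $l$ because $\omega(0)=0$. Set $w_0=1-p^8$, so $\omega(w_0)=\rho$, and take

$$Q=\sum_{l\le d}F_lw_0^l,\qquad d=\big\lceil p^{-8}(2m+8\log(1/p))\big\rceil.$$

Then $\|T_\rho F-Q\|_4\le2^mp^{-8}e^{-dp^8}\le e^{-m}$, so $\|\chi-Q\|_4\le e^{-\tau}$.

Since $|\omega|\le1$, we also have $Q=\sum_{j\le d}b_jF^{=j}$ with $|b_j|\le d+1$. The uniform bound follows from $\|F^{=j}\|_\infty\le(2n)^j2^m$ and $m\le d$. $\square$

**Proposition 1.** *Let $D\ge1$ be an integer, $W\ge1$ and $\beta\ge e^{-W}$. Suppose $\deg\Phi\le D$, $\|\Phi\|_\infty\le e^W$ and $\|\Phi\|_1\le\beta$. For $k\ge(2DW)^C$,*

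$$\operatorname{cap}_k(|\Phi|>1)\le CD\sqrt{W\beta}.$$

*Proof.* Put $\sigma=1-1/(112D^2W)$ and $U=\bigcup_{\gamma\in\Gamma}\{T_{\gamma/\sigma}|\Phi|>1/4\}$. Markov's inequality gives $\pi(U)\le16D^2\beta$.

If $|\Phi(x)|>1$, Lemma 1 provides $\gamma\in\Gamma$ with $T_\gamma|\Phi|(x)>1/2$. By Lemma 2, a $\sigma$-copy of $x$ then lies in $U$ with probability at least $1/2$.

Let $r=\lceil2W\rceil$ and $\chi=(T_\sigma\mathbf 1_{U^c})^r$. We have just shown that $\chi\le2^{-r}\le e^{-W}$ wherever $|\Phi|>1$. Hence $|\chi\Phi|\le1$ everywhere, and

$$\|\chi\Phi\|_4^4\le\beta,\qquad\|1-\chi\|_4^4\le r\,\pi(U)\le48D^2W\beta.$$

Take $Q$ from Lemma 4 with $\tau=2W$. Both $\|Q-\chi\|_4$ and $\|(Q-\chi)\Phi\|_4$ are at most $e^{-W}\le\beta^{1/4}$.

The non-negative polynomial $\Psi=4(1-Q)^2+4Q^2\Phi^2$ is at least one wherever $|\Phi|>1$, as one sees by comparing $Q$ with $1/2$. Its degree is at most $(2DW)^C$, and

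$$\|\Psi\|_2\le4\|1-Q\|_4^2+4\|Q\Phi\|_4^2\le CD\sqrt{W\beta}.\qquad\square$$

### 3.3 Discussion

**A polynomial with small $L^1$ norm under $\pi$ is usually small under every distribution with little low-order information.** On uniform bits, hypercontractivity gives such a statement with a loss exponential in $D$. That would not suffice below, where the errors are much larger than $e^{-D}$. The loss in Proposition 1 is polynomial and does not depend on the domains of the variables.

## 4 The pruned network

### 4.1 Definition

We now attach a polynomial to each unit. A product whose factors are collectively close to constant will be truncated to low degree. Any other product is usually tiny, and will be replaced by zero. Truncation by elementary symmetric polynomials, and a split between small and large total variance, are standard for single products in pseudorandomness [7, 8]. Our factors are nested and may have heavy tails, so we replace variance by the Huber function

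$$\psi(y)=y^2\ \text{ for }|y|\le1,\qquad\psi(y)=2|y|-1\ \text{ otherwise}.$$

It is even, convex and 2-Lipschitz, and $\psi(2y)\le4\psi(y)$.

Fix $R\ge2$ and $0<\delta\le1/(4s)$, and set

$$H=48\log(2/\delta^2),\quad K=\lceil\log_2(e^{4H}/\delta)\rceil,\quad D=K^\Delta,\quad M=(9s^2R)^D.$$

Replace each product unit by a balanced tree of binary products. The new network has at most $s^2$ units, and at most $\Delta\lceil\log_2s\rceil$ products on any path. The *factors* of a binary product are the inputs of the original unit that lie below it in its tree.

From the leaves upward, define a pruned function $h_v$, its mean $m_v$, and a polynomial $P_v$:

1. At a leaf, $h_v=P_v=\min(f_v,R)$.
2. At a sum, $h_v$ and $P_v$ are the corresponding convex combinations.
3. At a product with a factor $v_j$ such that $m_{v_j}=0$, set $h_v=P_v=0$.
4. At any other product, with factors $v_1,\dots,v_q$, let $Y_j=P_{v_j}/m_{v_j}-1$. Call $v$ *heavy* if $\sum_j\mathbb E\psi(Y_j)>H$, and in that case set $h_v=P_v=0$. Otherwise call $v$ *light*, and set

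$$h_v=\prod_jh_{v_j},\qquad P_v=\Big(\prod_jm_{v_j}\Big)\sum_{r=0}^Ke_r(Y_1,\dots,Y_q),$$

where $e_r$ is the elementary symmetric polynomial of degree $r$.

### 4.2 Theoretical results

The main result of this section is Theorem 2, which says that the output polynomial approximates $f$ outside an event of small capacity. We proceed as follows:

1. Show that $P_v$ approximates $h_v$ in $L^1$ (Lemma 5).
2. Show that a heavy product has its mass on a rare event that a noisy test can detect (Lemma 6).
3. Deduce approximation under $\pi$ (Theorem 1), and then in capacity by checking one unit at a time (Theorem 2).

By induction, $h_v$ and $P_v$ depend only on the scope of $v$, $0\le h_v\le f_v$, and $\mathbb EP_v=m_v\le1$. Both functions vanish identically when $m_v=0$. With $n_v$ the size of the scope, put

$$\xi_v=(1+\delta)^{n_v-1}-1\le2n_v\delta.$$

**Lemma 5.** *Every unit satisfies $\deg P_v\le D$, $\|P_v\|_\infty\le M$ and $\|P_v-h_v\|_1\le m_v\xi_v$.*

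*Proof.* Each original product unit multiplies the degree by at most $K$. At a light product,

$$P_v=\sum_{|J|\le K}\ \prod_{j\in J}(P_{v_j}-m_{v_j})\prod_{j\notin J}m_{v_j}.$$

A uniform bound $M'\ge1$ on the factors thus gives the bound $(3sM')^K$ on $P_v$. Since $K\ge2$, induction gives the bound $(9s^2R)^{K^l}/(9s^2)$ after $l$ original products.

For the error, only light products need an argument. Every complex $w$ satisfies

$$|1+w|\le1+\operatorname{Re}w+\min(|w|^2/2,\,2|w|).$$

As $\mathbb EY_j=0$, this gives $\mathbb E|1+zY_j|\le1+4\,\mathbb E\psi(Y_j)$ for $|z|=2$. The $Y_j$ are independent, so $\|\prod_j(1+zY_j)\|_1\le e^{4H}$ on that circle. By Cauchy's estimate, $\|e_r(Y)\|_1\le2^{-r}e^{4H}$. The terms with $r>K$ therefore have total norm at most $\delta$.

Independence and the induction hypothesis also give

$$\Big\|\prod_j(1+Y_j)-\prod_j\frac{h_{v_j}}{m_{v_j}}\Big\|_1\le\prod_j(1+\xi_{v_j})-1.$$

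The total error, divided by $m_v$, is at most $(1+\delta)\prod_j(1+\xi_{v_j})-1$. This is at most $\xi_v$ because $q\ge2$. $\square$

**Lemma 6.** *Let $v$ be a binary product with inputs $a,b$. Then $\|P_aP_b-h_ah_b\|_1\le2s\delta$. If $v$ is not heavy, then $h_v=h_ah_b$. If $v$ is heavy, there is a function $G=T_\rho u$, with $\rho=1-1/(4D^2)$ and $0\le u\le1$, such that*

$$\mathbb EG\le\delta^2,\qquad\mathbb E[h_ah_b(1-G)]\le\delta^2.$$

*Proof.* By independence, the first norm is at most $(1+\xi_a)(1+\xi_b)-1\le\xi_v$. The second claim follows from the definition, since the products below a light product in its tree are light.

Suppose $v$ is heavy. Put $\varphi_j=h_{v_j}/m_{v_j}$ and $\varphi=\prod_j\varphi_j$, so $h_ah_b\le\varphi$. By Lemma 1, $Y_j/2$ is a convex combination of zero and the functions $\pm T_{\gamma/\rho}T_\rho Y_j$. Jensen's inequality gives $\mathbb E\psi(Y_j)\le4\,\mathbb E\psi(T_\rho Y_j)$. Using Lemma 5,

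$$\sum_j\mathbb E\psi(T_\rho\varphi_j-1)\ge H/4-2\sum_j\xi_{v_j}\ge H/4-1.$$

For $w\ge0$ we have $\psi(w-1)\le6(\sqrt w-1)^2$. Thus a non-negative function $w$ of mean one satisfies

$$\mathbb E\sqrt w=1-\tfrac12\,\mathbb E(\sqrt w-1)^2\le1-\tfrac1{12}\,\mathbb E\psi(w-1).$$

The scopes are disjoint, so

$$\mathbb E\sqrt{T_\rho\varphi}=\prod_j\mathbb E\sqrt{T_\rho\varphi_j}\le2e^{-H/48}=\delta^2.$$

Take $u=\mathbf 1[T_\rho\varphi>1]$. Then $\mathbb EG=\mathbb Eu\le\delta^2$. Since $T_\rho$ is self-adjoint, $\mathbb E[\varphi(1-G)]=\mathbb E[(1-u)T_\rho\varphi]\le\delta^2$. $\square$

**Theorem 1.** *For $0<\epsilon\le1/2$, there is a polynomial $P$ of degree at most $(C\log(s/\epsilon))^\Delta$ with $\|P\|_1\le1+\epsilon$ and $\pi(|f-P|>\epsilon)\le\epsilon$.*

*Proof.* Take $\delta=\epsilon^2/(9s^2)$ and $R=1/\delta$, and let $P$ be the polynomial of the output unit. Lemma 5 bounds its degree and norm.

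Let $A$ be the event that all leaves are at most $R$ and all heavy products have $h_ah_b\le\delta$. By Lemma 6, a heavy product violates this with probability at most $2\delta^2+2\delta$. So $\pi(A^c)\le5s^2\delta$.

Define $F_v=h_v$ at leaves, extend linearly at sums, and set $F_v=h_v+F_aF_b-h_ah_b+\delta$ at products. By induction, $F_v\ge h_v$ everywhere and $f_v\le F_v$ on $A$. The differences $d_v=\mathbb E(F_v-h_v)$ satisfy $1+d_v\le(1+\delta)(1+d_a)(1+d_b)$ at products, so $d_v\le\xi_v$ at every unit.

Hence $\mathbb E[|f-P|\mathbf 1_A]\le4s\delta$, and $\pi(|f-P|>\epsilon)\le5s^2\delta+4s\delta/\epsilon\le\epsilon$. $\square$

**Theorem 2.** *Let $t\ge\max(2,\Delta,\log s)$. There is a polynomial $P$ with $\|P\|_1\le2$, whose degree and $\log\|P\|_\infty$ are at most $t^{C\Delta}$, such that for $k\ge t^{C\Delta}$,*

$$\operatorname{cap}_k\big(|f-P|>e^{-t}\big)\le e^{-t}.$$

*Proof.* By enlarging $C$, we may assume that $t$ exceeds a large absolute constant. Take

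$$R=e^{t^2},\qquad\eta=e^{-t^5},\qquad\delta=e^{-t^6},$$

and let $P$ be the output polynomial. Then $D$ and $\log M$ are $t^{O(\Delta)}$. In each use of Proposition 1 below, the degree and $W$ are also $t^{O(\Delta)}$, and we take $W\ge t^6$. Consider three kinds of bad events.

- *A leaf exceeds $R$.* The indicator of this event has degree one, so its capacity is at most $R^{-1/2}$.

- *A unit has $|P_v|>R$.* Proposition 1, applied to $P_v/R$ with $\beta=2/R$, bounds the capacity by $t^{O(\Delta)}R^{-1/2}$.

- *A product has $|P_aP_b-P_v|>\eta$.* If $v$ is not heavy, Lemmas 5 and 6 give $\|P_aP_b-P_v\|_1\le4s\delta$. Proposition 1 bounds the capacity by $t^{O(\Delta)}\sqrt{s\delta/\eta}$.

  If $v$ is heavy, then $P_v=0$. Take $G$ from Lemma 6, and $Q$ from Lemma 4 (with $r=1$) such that $\|Q-G\|_4\le\delta/M^2$. The degree of $Q$ and $\log\|Q\|_\infty$ are at most $t^{O(\Delta)}$. On the bad event, either $|Q|>1/2$ or $|\Phi|>1$, where $\Phi=2P_aP_b(1-Q)/\eta$. The first alternative has capacity at most $4\|Q\|_4^2\le16\delta$. For the second, Lemma 6 gives
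  $$\|\Phi\|_1\le2(2s\delta+\delta^2+\delta)/\eta\le8s\delta/\eta.$$
  By Proposition 1, the capacity is again at most $t^{O(\Delta)}\sqrt{s\delta/\eta}$.

There are at most $3s^2\le3e^{2t}$ bad events, and $t^{O(\Delta)}\le e^{O(t\log t)}$. Their union has capacity at most $e^{O(t\log t)-t^2/2}\le e^{-t}$.

Fix a point outside this union. We claim that $|f_v-P_v|\le\eta(4R)^l$, where $l$ is the largest number of binary products on a path ending at $v$. As $l\le2t^2$, this bound is at most $e^{-t}$.

The error is zero at leaves, and sums do not increase it. If both inputs of a product have error at most $\zeta\in[\eta,1]$, then

$$|f_af_b-P_v|\le|f_af_b-P_aP_b|+\eta\le(2R+1)\zeta+\eta\le4R\zeta.$$

This proves the claim and the theorem. $\square$

**Corollary 1.** *For $t\ge\max(2,\Delta,\log s)$, $k\ge t^{C\Delta}$ and $\lambda\ge2$,*

$$\operatorname{cap}_k(f>\lambda)\le t^{C\Delta}\lambda^{-1/2}+e^{-t}.$$

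*Proof.* If $f>\lambda$, then $|f-P|>e^{-t}$ or $|P|>\lambda/2$. The latter event is empty when $\lambda\ge2\|P\|_\infty$. Otherwise, apply Proposition 1 to $2P/\lambda$ with $\beta=4/\lambda$. $\square$

### 4.3 Discussion

Theorem 1 plays the role that the theorem of Linial, Mansour and Nisan [15] plays for Boolean circuits. Parity shows that its degree is optimal.

Let $f=1+\prod_ix_i$ on $N=b^\Delta$ uniform signs, with $b\ge2$. Split the variables recursively into $b$ blocks. The two parity indicators of a block are sums of $2^{b-1}$ products of indicators of its sub-blocks. This gives a network of product depth $\Delta$ and size $s=O(N2^b)$, so $N\ge(c\log s)^\Delta$ for an absolute $c>0$ when $b\ge\Delta\log b$.

With $\epsilon=1/20$, any $P$ as in Theorem 1 has more than half of its $L^1$ mass on even inputs where it is positive. It therefore correlates with parity and has degree $N$.

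Theorem 2 and inequality (2) say more. **One polynomial of degree $t^{O(\Delta)}$ approximates the network simultaneously under all distributions with $I_k(\mu)\le t$**, including distributions supported on an exponentially small part of the space.

## 5 The likelihood of shallow networks

### 5.1 Theoretical results

Our main result is Theorem 3. Its proof has two steps:

1. Integrate Corollary 1 to bound the gain up to an additive term (Lemma 7).
2. Remove that term by applying the bound to independent copies, as in the usual tensor power trick. The copies cost only one extra product layer.

**Lemma 7.** *There is an absolute constant $C_1$ such that if $t\ge\max(2,\Delta,\log s)$, $k\ge t^{C_1\Delta}$ and $I_k(\mu)\le t$, then*

$$\mathbb E_\mu\max(\log f,0)\le I_k(\mu)+C_1\Delta\log t.$$

*Proof.* Let $B=e^{I_k(\mu)/2}$. Apply Corollary 1 with $5t$ in place of $t$, and then (2). For some $A$ with $2\le A\le t^{O(\Delta)}$ and all $u\ge0$,

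$$\mu(\log f>u)\le\min(1,ABe^{-u/2})+Be^{-5t}.$$

Put $L=2s\log(2s^2B)\le e^{4t}$. The integral of this bound over $[0,L]$ is at most $2\log(AB)+3$.

For the remaining tail, let $\Lambda$ be the maximum of one and all leaf values. Induction gives $f_v\le\Lambda^{n_v}$, so $f\le\Lambda^s$. Applying (1) to the indicator that a given leaf exceeds $e^{u/s}$, and summing over leaves, gives

$$\mu(\log f>u)\le sBe^{-u/(2s)}.$$

The integral of this bound over $[L,\infty)$ is one. The total is at most $I_k(\mu)+2\log A+4$. $\square$

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\pi$ be any product distribution and $\mu$ any distribution on the same space. Suppose a network with at most $s$ units and product depth at most $\Delta$ has gain at least $g>0$ on $\mu$. Then for every $\epsilon\in(0,1)$,*

$$I_k(\mu)\ge(1-\epsilon)g\qquad\text{whenever}\qquad k\ge\Big(\Delta+\log s+g+|\log g|+\frac1\epsilon\Big)^{C\Delta}.$$

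*Proof.* The expression in parentheses exceeds two. Let $t$ be the larger of that expression and a sufficiently large absolute constant. Suppose that $I_k(\mu)<(1-\epsilon)g$.

Put $m=\lceil t^3/g\rceil$ and $t'=2t^3$. Multiply $m$ copies of the network on disjoint sets of variables. The result has at most $ms+1$ units, product depth at most $\Delta+1$, and gain at least $mg$ on $\mu^{\otimes m}$.

We check the hypotheses of Lemma 7 with $t'$ in place of $t$. By (1), $I_k(\mu^{\otimes m})\le(1-\epsilon)mg\le t'$. Since $1/g\le e^t$, we have $\log(ms+1)\le2t+\log(4t^3)\le t'$. Also $\Delta+1\le t'$, and $k\ge(t')^{C_1(\Delta+1)}$ when $C$ is large enough. Therefore

$$mg\le(1-\epsilon)mg+C_1(\Delta+1)\log t'.$$

It follows that $t^2\le\epsilon mg\le C_1(t+1)\log(2t^3)$, which is false for large $t$. $\square$

**Corollary 2.**

1. *Let $0<\epsilon\le1/2$. Suppose any $k\ge(\Delta+\log(s/\epsilon))^{C\Delta}$ variables are independent under $\mu$, and let $\pi$ be the product of its marginals. Then every network of size $s$ and product depth $\Delta$ gains less than $\epsilon$.*
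2. *If $I_k(\mu)\le1$, every network of product depth $\Delta$ that gains two nats has $\log s\ge k^{1/(C\Delta)}-\Delta-6$.*

*Proof.* In the first case $I_k(\mu)=0$, so we apply Theorem 3 with gain $\epsilon$ and relative error $1/2$. In the second, we apply it with gain two and relative error $1/3$. $\square$

### 5.2 Discussion

**If $I_k(\mu)\le1$ for $k=n^{\Omega(1)}$, then gaining even two nats takes $\exp(n^{\Omega(1/\Delta)})$ units at any constant depth $\Delta$, and depth $\Omega(\log n/\log\log n)$ at polynomial size.**

The family $\mathcal F$ of [5] is a special case of the construction that makes these bounds tight. Taking $b=2$ in Section 4.3 and unfolding the network into a tree gives exactly the architecture of $\mathcal F$, with its $N^2$ inputs replaced by indicators of $N$ signs. The $2^{N-1}$ products counted in [5] become the even strings. The uniform distribution on these strings has $I_{N-1}=0$, and the networks of Section 4.3 gain $\log2$ on it. So Theorem 3 needs $k\ge(c\log s)^\Delta$. Taking $b$ close to $\log N$, with three independent copies to gain two nats, shows that the depth bound is tight as well.

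The other features of the theorem are also needed.

- *The factor $1-\epsilon$ cannot be replaced by a constant above one.* Fixing one uniform sign gives gain $\log2=I_k$.
- *The order must grow with the gain.* A point mass on $n$ signs allows gain $n\log2$ with one product, while $I_k\le k\log(n+1)$.
- *Values must be non-negative.* With subtraction, $1+\prod_ix_i$ needs a single product unit.
- *Products must be decomposable.* For $x\in\{0,1\}^n$ of Hamming weight $w$, the function $w^j(n-w)^{n-j}$ is maximized only at $w=j$. Scale its maximum to one, raise it to a large power, and sum over even $j$. This approximates the parity indicator with $O(n)$ units and one layer of products with repeated inputs. In particular, the theorem does not extend to non-decomposable architectures such as that of the family $\mathcal G$ of [5].

As an example with nonzero low-order dependencies, draw $N$ hidden uniform signs $z_a$. For each triple $a<b<c$, independently observe a sign with mean $\lambda z_az_bz_c$, where $\lambda=N^{-7/8}$. A product of $j$ observations has mean $\lambda^j$ if its triples cover every index an even number of times, and mean zero otherwise. The number of such sets of triples is at most $\mathbb E(\sum_az_a)^{3j}/j!\le(3jN)^{3j/2}/j!$. Relative to the uniform distribution, for $k\le\sqrt N/900$,

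$$e^{I_k(\mu)}\le1+\sum_{j=1}^k\big(15N^{-1/4}\sqrt j\big)^j\le2.$$

An unrestricted model can gain $\mathrm{KL}(\mu\|\pi)\ge\binom N3\lambda^2/2-N\log2=\Omega(N^{5/4})$ nats. By Corollary 2, a network of constant depth needs $\exp(N^{\Omega(1)})$ units to gain two of them.

## 6 Conclusion

We have related the depth of a decomposable sum-product network to the order of the dependencies from which it can gain likelihood. For a fixed gain, that order is $(\log s)^{\Theta(\Delta)}$. The bound holds for arbitrary targets, tolerates approximation, and applies to discrete inputs, so it addresses the three questions left open in [5] for this class of networks.

Two limitations remain. We have not determined the constant in the exponent of Theorem 3, although Theorem 1 suggests that $\Delta+O(1)$ is the right exponent. Also, the order $k$ grows with $g$, so the theorem says little when the gain is proportional to the number of variables. That regime would need a measure of low-order information that adds up over independent parts of the data.
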